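\documentclass[onecolumn,notitlepage,amsmath,amssymb,pre]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\bD}{\bar\Delta}
\newcommand{\ave}[1]{\langle #1\rangle}

\begin{document}
\title{Branching processes with time-dependent rates: avalanche shapes beyond perturbation theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The avalanche shape of a binary branching process with an oscillating extinction rate has been calculated to first order in the amplitude, and simulations have suggested that averaging over durations restores the universal parabola. We give the shape of that model exactly. We then determine the shape of long avalanches, at and just below criticality, on a finite strongly connected network in which all rates may depend on time. We assume uniformly non-degenerate rates, a mean population within constant factors of a pure exponential, and offspring with uniformly integrable second moments or a power-law tail. For almost periodic rates, under a slightly stronger condition on the offspring, we find the critical limit of the duration-averaged shape. In the original model it equals the parabola at every irrational rescaled time in $(0,1)$ and at no rational one. Finally, if centred finite-state Markov noise is added to the extinction rates of a critical process in our class, the noise-averaged shape grows exponentially with the duration and, once normalised, concentrates at a single point.
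\end{abstract}
\maketitle

\section{Introduction}
Activity recorded from the cortex by arrays of electrodes comes in bursts separated by silence. These \textit{neuronal avalanches} have statistics close to those of a critical branching process \cite{BP}. One test of that description is the \textit{avalanche shape} $V(t,T)$, the mean activity at time $t$ of an avalanche of duration $T$. For constant rates and large $T$, the critical shape is proportional to $\tau(1-\tau)$, where $\tau=t/T$ \cite{GPWP,GD}. It becomes the skewed curve $\tau(1-\tau)^{1/\alpha}$ if the offspring probabilities decay like $k^{-2-\alpha}$ with $0<\alpha<1$ \cite{GD}. Shapes measured in primates, however, are modulated by $\gamma$-oscillations \cite{MYP}.

Pausch, Garcia-Millan and Pruessner \cite{PGP} modelled this effect by binary branching with an extinction rate that oscillates with amplitude $A$. They obtained the survival probability and the shape to first order in $A$, although their comparison with experiment involves amplitudes that are not small. Their numerics indicated that the shape averaged over $T$ tends to the parabola at criticality, and they asked what happens when the rate fluctuates randomly.

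Much is known about survival under time-dependent rates. Kendall \cite{Kendall} found the generating function of the binary process. Survival estimates and limit laws conditioned on survival have been proved for one particle type with finite variance \cite{Kersting}, for several types \cite{DHKP}, and recently for one type with power-law tails \cite{CHPP}. These results do not give the shape, which conditions on the exact time of death and therefore involves derivatives of the quantities estimated there. For noisy extinction rates, Ref.~\cite{Noise} calculates the unconditioned mean. Ref.~\cite{BDKV} conditions linear fractional processes in an i.i.d.\ environment on their time of death and describes their typical trajectories. The mean shape, as we shall see, is dominated by exponentially rare ones.

Which features of the shape remain universal under strong modulation? Does averaging remove the oscillations? Does noise act in the same way? We answer these questions for the network model of Secs.~\ref{sec:model} and \ref{sec:moments}, under the assumptions stated there. After treating the duration in Sec.~\ref{sec:surv}, we prove three results on the shape in Sec.~\ref{sec:shape}. Theorem~\ref{thm:shape} factorises the near-critical shape into the unconditioned mean and a universal curve in a deformed time. Theorem~\ref{thm:ave} shows that, for almost periodic rates, averaging over $T$ gives the universal curve apart from a countable set of resonances. Theorem~\ref{thm:noise} shows that finite-state Markov noise destroys this curve. Sec.~\ref{sec:disc} discusses the results, and the appendices contain the proofs.

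The proofs use Birkhoff's contraction theorem \cite{Birkhoff}, a projection on the leading mode of the mean dynamics as in \cite{DHKP}, and the classical device of following a negative power of the survival probability \cite{Slack,Kersting}. The main additional step is an almost conserved quantity of the linearised backward equation, Lemma~\ref{lem:main}(iii).

\section{Model}\label{sec:model}
Particles occupy the nodes $1,\dots,d$ and react independently. At time $t\in\mathbb R$, a particle at node $j$ is replaced by the configuration $k\in\mathbb N_0^d$ with rate $w_j(t,k)$. Its extinction rate is $\epsilon_j(t)=w_j(t,0)$. We write $|\cdot|$ for the sum of the absolute values of the entries of a vector or matrix, and $\|w\|=\sum_{j,k}(1+|k|)|w_j(k)|$. The rates are piecewise continuous in this norm and are non-degenerate in the following sense.
\begin{itemize}
\item[(A1)] There are constants $c,C>0$ and a strongly connected directed graph on the nodes such that, at all times, $\|w(t)\|\le C$, $\epsilon_j(t)\ge c$ for all $j$, and $\sum_{k:\,k_l\ge1}w_j(t,k)\ge c$ for every edge $j\to l$.
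\end{itemize}
An avalanche starts at time $0$ from one particle at node $i$. Its configuration is $\mathbf N(t)$, its particle number is $N(t)=|\mathbf N(t)|$, and $P_s(T)$ is the probability that $N(T)>0$. For $0\le t\le T$ let
\begin{equation}\label{eq:Q}
Q(t,T)=\partial_T\,\E[N(t);N(T)=0]=\sum_j\epsilon_j(T)\,\E[N(t);\mathbf N(T)=e_j],
\end{equation}
where $e_j$ is the $j$-th unit vector. The density of the duration and the shape are
\begin{equation}
P(T)=Q(0,T),\qquad V(t,T)=Q(t,T)/P(T),
\end{equation}
as in \cite{PGP}. The model of that paper, with time measured in units of its inverse event rate, has $d=1$, binary branching with rate $\lambda$, and
\begin{equation}\label{eq:osc}
\lambda=\frac{1-r}2,\qquad \epsilon(t)=\frac{1+r}2-A\sin\nu t .
\end{equation}
We call it the \textit{oscillating binary process}. At $r=0$ its rates are non-negative exactly when $|A|\le1/2$.

We write $x\asymp y$ for $cy\le x\le Cy$, and $x\sim y$ for $x/y\to1$. Constants may change from line to line. Unless stated otherwise, they and all rates of convergence depend only on $d$ and the data in the assumptions, and are uniform in the mass $r$ introduced next.

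\section{Moments}\label{sec:moments}
\subsection{First Moment}
Let $\psi_j(t,z)=\sum_kw_j(t,k)(z^k-z_j)$, with $z^k=\prod_lz_l^{k_l}$, and let $L(t)=D\psi(t,\one)$ be the Jacobian in $z$ at $\one=(1,\dots,1)$. The mean number $M_{jl}(s,t)$ of descendants at node $l$ and time $t$ of a particle at node $j$ and time $s$ obeys $-\partial_sM=L(s)M$. We assume that the modulation changes the mean by bounded factors, which may be large.
\begin{itemize}
\item[(A2)] There is a \textit{mass} $r\in[0,1]$ such that $|M(s,t)|\asymp e^{-r(t-s)}$ for all $s\le t$.
\end{itemize}
For periodic rates this estimate is automatic, with $-r$ the leading Floquet exponent. The process is critical if $r=0$, and then we read $1/r=\infty$. By App.~\ref{app:modes} there are a unique positive row vector $\ell(t)$ and column vector $h(t)$ with
\begin{equation}\label{eq:modes}
\ell'=\ell(L+r),\qquad -h'=(L+r)h,\qquad \ell\cdot h=1,\qquad|\ell(0)|=1 .
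\end{equation}
All their entries are $\asymp1$. With $m(t)=|\ell(t)|$,
\begin{equation}\label{eq:mean}
\E[N(t)]=h_i(0)\,m(t)\,e^{-rt}\left(1+\OC(e^{-ct})\right).
\end{equation}

\subsection{Second Moment and Heavy Tails}
The remaining input is one scalar property of the offspring distribution.
\begin{itemize}
\item[(A3)] There are $\alpha\in(0,1]$, a function $\kappa(t)\asymp1$ and a bounded non-decreasing function $\omega\ge0$ with $\omega(0+)=0$ such that, for all $t$ and $0<y\le c$,
\[
\ell(t)\cdot D^2\psi\big(t,\one-yh(t)\big)[h(t),h(t)]=\alpha(1+\alpha)\,\kappa(t)\,y^{\alpha-1}\big(1+\OC(\omega(y))\big).
\]
\end{itemize}
For the density of the duration and for averages over it we also need
\begin{itemize}
\item[(A4)] $\int_0^1\omega(y)\,\dd y/y<\infty$.
\end{itemize}

There are two main examples. First, suppose that reactions with $|k|\ge2$ have total rate at least $c$, and that $\sup_t\sum_j\sum_{|k|>n}|k|^2w_j(t,k)\to0$ as $n\to\infty$. Then (A3) holds with
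\[
\alpha=1,\qquad\kappa=\tfrac12\ell\cdot D^2\psi(t,\one)[h,h],\qquad\omega(y)=\sup_t\sum_{j,k}w_j(t,k)|k|^2\min(1,y|k|).
\]
A bounded moment of any order above two gives (A4).

Second, suppose that a particle at node $j$ has $n$ offspring with rate $b_j(t)n^{-2-\alpha}(1+o(1))$ uniformly in $t$, where $b_j\asymp1$ and $\alpha<1$, and that these choose their nodes independently from a distribution depending only on $j$ and $t$. Then (A3) follows from $\sum_{n\ge1} n^{-\alpha}(1-y)^n=\Gamma(1-\alpha)y^{\alpha-1}+\OC(1)$. So does (A4) if the $o(1)$ decays like a power of $n$.

The natural time variable turns out to be the \textit{clock}
\begin{equation}\label{eq:clock}
\rho(t)=\alpha\int_0^t\kappa(s)\,e^{\alpha rs}\,\dd s .
\end{equation}
The oscillating binary process satisfies (A1)--(A4) for $|A|<1/2$ and $r\le1/2$, with $\alpha=1$, $\omega=0$ and
\begin{equation}\label{eq:oscm}
m(t)=e^{a(1-\cos\nu t)},\qquad \kappa=\lambda/m,\qquad a=A/\nu .
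\end{equation}

\section{Further Observables}
\subsection{Survival Probability and Duration}\label{sec:surv}
\begin{proposition}\label{prop:dur}
Under (A1)--(A3), $P_s(T)\sim h_i(0)\rho(T)^{-1/\alpha}$ as $\min(T,1/r)\to\infty$. If (A4) holds as well, then in the same limit
\begin{equation}\label{eq:dur}
P(T)\sim h_i(0)\,g(T)\,e^{\alpha rT}\rho(T)^{-1-1/\alpha},
\end{equation}
where $g\asymp1$ is the function defined in Eq.~\eqref{eq:g}.
\end{proposition}
The first statement is a variant of known estimates \cite{Kersting,DHKP,CHPP}. The second does not follow from it by differentiation, because in general $g\ne\kappa$. The factor $g$ records the phase of the modulation at which avalanches tend to end. For binary branching on one node, $g=\epsilon/m$.

\subsection{Avalanche Shape}\label{sec:shape}
\subsubsection{Shape at fixed duration}
For binary branching, the perturbation series of \cite{PGP} can be replaced by a short calculation from Kendall's solution.
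\begin{proposition}\label{prop:bin}
Let $d=1$, with bounded, piecewise continuous rates $\lambda(t)$ of binary branching and $\epsilon(t)$ of extinction. Put $M(t)=\exp\int_0^t(\lambda-\epsilon)$, $\rho(t)=\int_0^t\lambda/M$ and $H=\rho+1/M$. Then $P_s=1/H$, $P=\epsilon/(MH^2)$ and, wherever $\epsilon(T)>0$,
\begin{equation}\label{eq:bin}
V(t,T)=1+2M(t)\rho(t)\left(1-\frac{H(t)}{H(T)}\right).
\end{equation}
\end{proposition}
In general no explicit generating function is available, but the structure of Eq.~\eqref{eq:bin} persists.
\begin{theorem}\label{thm:shape}
Assume (A1)--(A3). As $\min(t,\,T-t,\,1/r)\to\infty$ in any manner,
\begin{equation}\label{eq:shape}
V(t,T)\sim(1+\alpha)\,m(t)e^{-rt}\,\frac{\rho(t)}{\rho(T)}\,\big(\rho(T)-\rho(t)\big)^{1/\alpha}.
\end{equation}
\end{theorem}
No periodicity is required. Write $\ave f=\lim_{T\to\infty}T^{-1}\int_0^Tf$ for the time average. If $r=0$ and $\ave\kappa$ exists, then for $0<\tau<1$ and $T\to\infty$,
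\begin{equation}\label{eq:crit}
V(\tau T,T)\sim(1+\alpha)\big(\alpha\ave\kappa T\big)^{1/\alpha}\,m(\tau T)\,\tau(1-\tau)^{1/\alpha}.
\end{equation}
By Eq.~\eqref{eq:mean}, the humps on a long critical avalanche are therefore those of the unconditioned mean. For the oscillating binary process, Eq.~\eqref{eq:crit} reads $V\sim I_0(a)e^{-a\cos\nu t}\,t(T-t)/T$, where $I_n$ denotes the modified Bessel function.

\subsubsection{Averaged shape and resonances}
Following \cite{PGP}, we define for $r>0$
\begin{equation}
W_r(\tau)=\int_0^\infty P(T)V(\tau T,T)\,\dd T,\qquad \overline V_r(\tau)=\frac{W_r(\tau)}{\int_0^1W_r(\tau')\,\dd\tau'} .
\end{equation}
With $\mu=1+1/\alpha$, the universal curve of unit area is $\mathcal F_\alpha(\tau)=\mu(\mu+1)\tau(1-\tau)^{1/\alpha}$. In particular $\mathcal F_1(\tau)=6\tau(1-\tau)$. To allow for several rhythms at once we consider rates that are almost periodic in Bohr's sense, that is, uniform limits in $\|\cdot\|$ of trigonometric polynomials in $t$ \cite{AP}.

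\begin{theorem}\label{thm:ave}
Consider processes with masses $r\in[0,r_0]$ that satisfy (A1)--(A4) with common $\alpha$, $\omega$ and constants. Suppose that $w,\ell,h,\kappa$ converge uniformly in $t$, as $r\to0$, to those of the process with $r=0$, and that this critical process has almost periodic rates. Then its functions $m$ and $g$ are almost periodic. Put
\begin{equation}\label{eq:R}
R(\tau)=\frac{\ave{g(\cdot)\,m(\tau\,\cdot)}}{\ave g\ave m}.
\end{equation}
As $r\to0$, the following hold.
\begin{itemize}
\item[(i)] $\overline V_r(\tau)\to\mathcal F_\alpha(\tau)R(\tau)$ for every $\tau\in(0,1)$.
\item[(ii)] $R(\tau)=1$ unless $\tau$ is the ratio of a non-zero Fourier frequency of $g$ to one of $m$. Moreover $\overline V_r\to\mathcal F_\alpha$ in $L^p(0,1)$ for $1\le p<\infty$.
\item[(iii)] If $\tau_r\to\tau\in(0,1)$ and $\min\{1,\log|\tau_r-\tau|/\log r\}\to\beta$, where the minimum is read as $1$ when $\tau_r=\tau$, then
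\[
\overline V_r(\tau_r)\to\mathcal F_\alpha(\tau)\big[1+\beta\,(R(\tau)-1)\big].
\]
\end{itemize}
\end{theorem}
The convergence hypothesis holds for Eq.~\eqref{eq:osc}. It also holds whenever the mass is produced by adding $r$ to all extinction rates of a critical process, which leaves $\ell,h,\kappa$ unchanged.

A resonance arises when the phase at the time of observation $\tau T$ is locked to the phase at the time of death $T$. Part (iii) gives its width: at distance $r^\beta$, with $0<\beta\le1$, a fraction $\beta$ of its height remains.

\begin{corollary}\label{cor}
For the oscillating binary process with $0<A\le1/2$ and $\nu>0$, we have $\overline V_r(\tau)\to6\tau(1-\tau)R(\tau)$ on $(0,1)$. Here $R(\tau)=1$ for irrational $\tau$, while for $\tau=j/n$ in lowest terms
\begin{equation}\label{eq:bessel}
R(j/n)=1+\frac2{I_0(a)^2}\sum_{l\ge1}(-1)^{ln}I_{lj}(a)I_{ln}(a).
\end{equation}
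This is strictly greater than $1$ for even $n$ and strictly less than $1$ for odd $n$.
\end{corollary}
The convergence to the parabola suggested in \cite{PGP} thus holds almost everywhere and fails at every rational point of $(0,1)$. It is not uniform on any interval. For small $a$, Eq.~\eqref{eq:bessel} gives $R(j/n)-1\sim2(-1)^n(a/2)^{j+n}/(j!\,n!)$. The leading resonance, $R(1/2)-1\sim a^3/8$, is of third order and cannot appear in a first-order calculation. At $\nu=\pi/4$ it is about $3\cdot10^{-5}$ for $A=0.05$, the largest amplitude for which \cite{PGP} displays the averaged shape, and about $0.03$ for $A=0.5$.

\subsubsection{Shape under random fluctuations}
Let $X(t)$ be a stationary irreducible Markov chain with finitely many states and generator $\mathcal G$. Let $\xi(t)=f(X(t))$, where $f$ is non-constant and $\E[\xi]=0$, and let $\Lambda(\theta)$ be the Perron eigenvalue of $\mathcal G+\theta\operatorname{diag}f$. We replace every extinction rate by $\epsilon_j(t)-\xi(t)$. The expectation in Eq.~\eqref{eq:Q} now includes the noise, as is appropriate when avalanches of equal duration are pooled without the noise being recorded.

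\begin{theorem}\label{thm:noise}
Suppose that the noiseless process satisfies (A1)--(A3) with $r=0$, and that $\epsilon_j(t)-\max f\ge c$ for all $j,t$. Then, uniformly in $\tau\in[0,1]$,
\begin{equation}\label{eq:Psi}
\lim_{T\to\infty}\frac1T\log V(\tau T,T)=\Psi(\tau):=\min_{0\le\theta\le1}\big\{\tau\Lambda(1-\theta)+(1-\tau)\Lambda(-\theta)\big\}.
\end{equation}
The function $\Psi$ is strictly concave and vanishes at $0$ and $1$. The area-normalised shape $V(\tau T,T)/\int_0^1V(\tau'T,T)\dd\tau'$ converges weakly to the point mass at the unique maximiser of $\Psi$.
\end{theorem}
The exponent depends on neither the network nor the offspring distribution. If $f$ is replaced by $Af$ with $A$ small, expanding $\Lambda(A\theta)$ gives
\begin{equation}
\Psi(\tau)=\tfrac12\Lambda''(0)A^2\,\tau(1-\tau)+\OC(A^3).
\end{equation}
Under weak noise the parabola therefore reappears in the logarithm of the shape.

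\section{Discussion and Conclusion}\label{sec:disc}
As regards stochastic processes, the results distinguish two kinds of modulation. When its accumulated effect on the mean is bounded, as in (A2), it enters the near-critical shape only through the factor $m$ and the clock $\rho$. When that effect performs a random walk, rare realisations dominate the mean shape of long avalanches, however weak the noise.

As regards neuronal avalanches, Eq.~\eqref{eq:crit} suggests a test of the critical branching picture. For avalanches starting at a given phase of a rhythm, the ratio $V(t,T)/\E[N(t)]$ should approach a multiple of the universal curve at each large $T$. This needs no model of the rhythm and no average over durations.

We have treated only finite networks and non-negative mass, and (A3) excludes slowly varying corrections to a power-law tail. Theorem~\ref{thm:noise} determines the shape on the exponential scale and leaves its prefactor open.

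\appendix
\section{Derivation of the first moment}\label{app:modes}
For positive vectors let $\Delta(x,\tilde x)=\max_{j,l}\log\frac{x_j\tilde x_l}{\tilde x_jx_l}$ be Hilbert's projective distance. Put $\bD=\min(1,\Delta)$, and $\bD=1$ if an entry vanishes. Call a piecewise continuous matrix function $\sA(s)$ \textit{admissible} if $|\sA|\le C$ and its off-diagonal entries are non-negative, and at least $c$ on the edges of the graph in (A1). Its propagator solves $-\partial_sU(s,t)=\sA(s)U(s,t)$ with $U(t,t)=I$, and is non-negative for $s\le t$.

\begin{lemma}\label{lem:B}
Let $\sA,\tilde\sA$ be admissible, with propagators $U,\tilde U$. Then all entries of $U(s,s+1)$ are $\asymp1$. For $s\le t$ and non-zero $x,\tilde x\ge0$,
\[
\bD\big(U(s,t)x,\tilde U(s,t)\tilde x\big)\le Ce^{-c(t-s)}+C\int_s^te^{-c(v-s)}|\sA(v)-\tilde\sA(v)|\,\dd v .
\]
The same holds for row vectors $xU(s,t)$ and $\tilde x\tilde U(s,t)$, with $e^{-c(t-v)}$ in the integral.
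\end{lemma}
\begin{proof}
Expand the propagator of the non-negative matrix $\sA+CI$ in its time-ordered series. A path of at most $d-1$ edges bounds each entry from below, and the upper bound is immediate.

Birkhoff's theorem \cite{Birkhoff} states that a matrix with entries in $[c,C]$ contracts $\Delta$ by a factor $\vartheta<1$ depending only on $C/c$. The inequality is trivial for $t-s<1$. Otherwise let $\Delta_n$ be the distance between the two solutions at time $s+n$. It is at most $C$ for $n=\lfloor t-s\rfloor-1$. By Duhamel's formula and the lower bound, the logarithms of corresponding entries of $U(v,v+1)$ and $\tilde U(v,v+1)$ differ by at most $C\int_v^{v+1}|\sA-\tilde\sA|$. Hence $\Delta_n\le\vartheta\Delta_{n+1}+C\int_{s+n}^{s+n+1}|\sA-\tilde\sA|$, and iteration gives the claim. For row vectors, transpose and reverse time.
\end{proof}

The matrix $L$ is admissible. By the lemma, the direction of $M(s,t)x$ has a limit as $t\to\infty$ that does not depend on the non-zero vector $x\ge0$. These limits are mapped to one another by $M$. They therefore determine a positive solution $h$ of Eq.~\eqref{eq:modes}, unique up to scale, with mutually comparable entries. By (A2), $|h(s)|\asymp e^{r(t-s)}|M(s,t)||h(t)|\asymp|h(t)|$. The same argument gives $\ell$, and $\ell\cdot h$ is constant.

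Row $i$ of $e^{rt}M(0,t)$ is within $\bD$-distance $Ce^{-ct}$ of $\ell(t)$, and its product with $h(t)$ is $h_i(0)$. This gives Eq.~\eqref{eq:mean}.

\section{Further observables}
\subsection{Survival probability and duration}
Let $F_j(s,t,z)$ be the generating function of $\mathbf N(t)$, started from one particle at node $j$ at time $s$. By (A1) there is no explosion, and $-\partial_sF=\psi(s,F)$ with $F(t,t,z)=z$. For $z\in[0,1)^d$ and bounded $t-s$, the entries of $F$ stay away from $1$, because the ancestor may not react at all. Since $\psi$ is analytic there, this equation can be differentiated in $z$.

Fix $T$. For $s\le t\le T$ define
\[
q(s)=F(s,T,0),\quad u=\one-q,\quad K(s,t)=DF(s,t,q(t)),\quad p(s)=K(s,T)\epsilon(T).
\]
Then $P_s(T)=u_i(0)$ and $P(T)=p_i(0)$, and $K$ is the propagator of $D\psi(s,q(s))$. We also put
\[
y=\ell\cdot u,\quad Z=e^{\alpha rs}y^{-\alpha},\quad n_r(t)=1+\min(t,1/r),\quad
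\delta(s)=\frac1{1+T-s}+\omega\Big(\frac C{(1+T-s)^{1/\alpha}}\Big).
\]
The error $\delta$ increases with $s$ and tends to $0$ as $T-s\to\infty$. Primes denote derivatives in $s$, and $\mu=1+1/\alpha$.

\begin{lemma}\label{lem:main}
Assume (A1)--(A3), and let $s\le t\le T$.
\begin{itemize}
\item[(i)] The entries of $u(s)$ are mutually comparable, and so are those of $p(s)$. Moreover $\bD(u,h)+\bD(p,h)\le C\delta$.
\item[(ii)] $Z'=-\alpha\gamma e^{\alpha rs}$, where $\gamma\asymp1$ and $\gamma=\kappa(1+\OC(\delta))$. Consequently $y^\alpha\le C/(1+T-s)$ and $Z\asymp e^{\alpha rT}n_r(T-s)$, and $Z(s)\sim\rho(T)-\rho(s)$ as $n_r(T-s)\to\infty$.
\item[(iii)] Let $x(s)=K(s,t)x(t)$, with $x(t)\ge0$ non-zero, and let $G_x=e^{-rs}Z^\mu\,\ell\cdot x$. Then
\[
\bD(x,h)\le C\big(\delta+e^{-c(t-s)}\big),\qquad|(\log G_x)'|\le Cy^\alpha\big(\delta+e^{-c(t-s)}\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
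\textit{Comparability.} The matrix $D\psi(s,z)$ is bounded and has non-negative off-diagonal entries. It is admissible when $z\ge c\one$: since $\|w\|\le C$, at least half of the rate required on each edge in (A1) comes from reactions with bounded $|k|$. From $\psi(s,\one)=0$ we get
\[
-u'=\Big(\int_0^1D\psi(s,\one-\theta u)\,\dd\theta\Big)u,\qquad -p'=D\psi(s,q)\,p .
\]
The first matrix is admissible, by the contribution of $\theta\le1/2$. The second is admissible for $s\le T-1$, where $q\ge c\one$ because the ancestor may die within unit time. The entries of $u$ and $p$ are $\asymp1$ at time $T$, and hence on $[T-2,T]$. At earlier times Lemma~\ref{lem:B} makes them mutually comparable.

\textit{Rough bounds.} Let $B(v)=D^2\psi(s,\one-v)$. Its coefficients are non-negative and decrease in $v$, so (A3) implies
\begin{equation}\label{eq:crude}
\big|B(v)[\one,\one]\big|\le C\big(\min\nolimits_jv_j\big)^{\alpha-1},\qquad v\in(0,1]^d .
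\end{equation}
Taylor's formula gives
\begin{equation}\label{eq:taylor}
u'=-Lu+\int_0^1(1-\theta)B(\theta u)[u,u]\,\dd\theta,\qquad
L-D\psi(s,q)=\int_0^1B(\theta u)[u,\cdot\,]\,\dd\theta .
\end{equation}
Thus $y'=ry+\gamma y^{1+\alpha}$, where $\gamma y^{1+\alpha}$ is defined as the product of $\ell$ with the first integral. Eq.~\eqref{eq:crude} gives $\gamma\le C$. Restricting the integral to small $\theta$, and using $\theta u\le C\theta yh$ and (A3), gives $\gamma\ge c$. It follows that $Z'=-\alpha\gamma e^{\alpha rs}$. Integration from $Z(T)=e^{\alpha rT}m(T)^{-\alpha}$ yields the bounds on $y$ and $Z$ in (ii).

\textit{Alignment.} By Eqs.~\eqref{eq:crude} and \eqref{eq:taylor} and monotonicity, the matrices that govern $u$ and $K$ both differ from $L$ by at most $Cy^\alpha\le C/(1+T-s)$. Also
\[
\int_s^T\frac{e^{-c(v-s)}}{1+T-v}\,\dd v\le \frac C{1+T-s}.
\]
Lemma~\ref{lem:B}, with $\tilde\sA=L$, now gives the bounds on $\bD$ in (i) and (iii). For $K$ we apply it from time $\min(t,T-1)$, the bounds being trivial for $s>T-1$.

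\textit{Sharp bounds.} For non-zero $v,\tilde v\ge0$ and $0<\theta\le1$,
\begin{equation}\label{eq:key}
\ell\cdot B(\theta u)[v,\tilde v]=\alpha(1+\alpha)\kappa\,(\theta y)^{\alpha-1}(\ell\cdot v)(\ell\cdot\tilde v)\Big[1+\OC\big(\delta+\bD(v,h)+\bD(\tilde v,h)\big)\Big].
\end{equation}
Indeed, a vector $v$ at distance $\Delta$ from $h$ lies between $e^{-\Delta}(\ell\cdot v)h$ and $e^{\Delta}(\ell\cdot v)h$. If the error term is small, we apply this to $u$, $v$ and $\tilde v$, and use monotonicity and (A3). Otherwise Eq.~\eqref{eq:key} asserts only an upper bound, which follows from Eq.~\eqref{eq:crude}.

Since $\int_0^1(1-\theta)\theta^{\alpha-1}\dd\theta=1/(\alpha(1+\alpha))$, we obtain $\gamma=\kappa(1+\OC(\delta))$. Separating the last $b$ units of time gives, for every $b>0$,
\[
\big|Z(s)-\rho(T)+\rho(s)\big|\le C(1+b)e^{\alpha rT}+C\delta(T-b)Z(s).
\]
Dividing by $Z(s)$, and letting first $n_r(T-s)$ and then $b$ tend to infinity, completes (ii). Finally, Eqs.~\eqref{eq:taylor} and \eqref{eq:key} give
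\[
(\log\ell\cdot x)'=r+(1+\alpha)\kappa y^\alpha\big[1+\OC(\delta+\bD(x,h))\big],
\]
whereas $\mu(\log Z)'=-(1+\alpha)\gamma y^\alpha$. The leading terms cancel in $(\log G_x)'$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dur}]
By Lemma~\ref{lem:main}, $u_i(0)\sim h_i(0)y(0)\sim h_i(0)\rho(T)^{-1/\alpha}$. Under (A4), $\int_{-\infty}^sy^\alpha\delta$ is bounded and tends to $0$ as $T-s\to\infty$. By part (iii) with $x=p$ and $t=T$, the limit
\begin{equation}\label{eq:g}
g(T)=\lim_{b\to\infty}g_b(T),\qquad g_b(T)=e^{-\alpha rT}G_p(T-b)=e^{-\alpha rb}\,\frac{\ell\cdot p}{(\ell\cdot u)^{1+\alpha}}\bigg|_{s=T-b},
\end{equation}
exists uniformly in $T$ and $r$, and $g_b\asymp g_0\asymp1$. Therefore $p_i(0)\sim h_i(0)G_p(0)Z(0)^{-\mu}$ gives Eq.~\eqref{eq:dur}. The same argument shows that $P(T)\asymp e^{\alpha rT}Z(0)^{-\mu}$ for all $T\ge0$.
\end{proof}

\subsection{Avalanche shape at fixed duration}
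\begin{proof}[Proof of Proposition~\ref{prop:bin}]
Kendall's solution \cite{Kendall} of the backward equation is
\[
\frac1{1-F(s,t,z)}=M(s)\left(\frac1{M(t)(1-z)}+\rho(t)-\rho(s)\right).
\]
It gives $P_s=1/H$, and $H'=\epsilon/M$ then gives $P$. With $Y=H(T)-\rho(t)$ we have $u(t)=1/(M(t)Y)$, and
\[
\E[N(t);N(T)=0]=q(t)\,\partial_zF(0,t,q(t))=\frac{M(t)Y^2-Y}{H(T)^2}.
\]
Differentiating in $T$ and dividing by $P=H'/H^2$ gives $V=1+2(M(t)Y-1)(1-Y/H(T))$, which is Eq.~\eqref{eq:bin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
By the branching property, $\E[N(t)z^{\mathbf N(T)}]=DF_i(0,t,\tilde z)\tilde z$ with $\tilde z=F(t,T,z)$. Differentiating at $z=0$ in the direction $\epsilon(T)$ gives
\[
Q(t,T)=p_i(0)+D^2F_i(0,t,q(t))[q(t),p(t)].
\]
Let $t<T$, let $x(s)=K(s,t)q(t)$, and let $\chi(s)$ be row $i$ of $K(0,s)$. The vector $v(s)=D^2F(s,t,q(t))[q(t),p(t)]$ solves $-v'=D\psi(s,q)v+B(u)[x,p]$ with $v(t)=0$. Since $\chi(s)\cdot p(s)=p_i(0)$, Duhamel's formula gives the exact expression
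\begin{equation}\label{eq:spine}
V(t,T)=1+\int_0^t\frac{\chi\cdot B(u)[x,p]}{\chi\cdot p}\,\dd s .
\end{equation}
It counts the ancestor of the last particle and the families that branch off its line of descent, in the spirit of Geiger's decomposition \cite{Geiger}.

The row version of Lemma~\ref{lem:B} gives $\bD(\chi,\ell)\le C(e^{-cs}+\delta)$. The integrand equals $\ell\cdot B(u)[x,p]/(\ell\cdot p)$ times $1+\OC(\bD(\chi,\ell))$. This remains true when $\bD=1$, because the entries of $p$ are comparable. Put $\zeta(s)=Z(s)/Z(t)\ge1$. The definitions give
\[
\alpha\gamma y^\alpha=\frac{|\zeta'|}\zeta,\qquad
\frac1{y(s)}=\frac{e^{r(t-s)}\zeta^{1/\alpha}}{y(t)},\qquad
\ell\cdot x=e^{-r(t-s)}\zeta^{-\mu}\big(m(t)-y(t)\big)\frac{G_x(s)}{G_x(t)} .
\]
With Eq.~\eqref{eq:key} at $\theta=1$, Eq.~\eqref{eq:spine} therefore becomes
\begin{equation}\label{eq:int}
V(t,T)-1=(1+\alpha)\frac{m(t)-y(t)}{y(t)}\int_0^t\frac{|\zeta'|}{\zeta^2}\,\frac{G_x(s)}{G_x(t)}\Big[1+\OC\big(\delta(t)+e^{-cs}+e^{-c(t-s)}\big)\Big]\dd s .
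\end{equation}

Now let $n_*=\min(t,T-t,1/r)\to\infty$. We integrate Lemma~\ref{lem:main}(iii), using $y^\alpha\asymp|\zeta'|/\zeta$ and $y^\alpha\le C\delta(t)$, to get
\[
\big|\log\big(G_x(s)/G_x(t)\big)\big|\le\sigma\,(1+\log\zeta(s)),\qquad\sigma=C\delta(t)\to0 .
\]
For $\sigma\le1/2$ we have $|\zeta^{\pm\sigma}-1|\le\sigma\zeta^{1/2}\log\zeta$. Hence, uniformly in $\zeta(0)>1$,
\[
\int_0^t|\zeta'|\,\zeta^{-2\pm\sigma}\dd s=(1+\OC(\sigma))\big(1-1/\zeta(0)\big).
\]
To control the two exponentials in Eq.~\eqref{eq:int}, put $\varphi(s)=e^{\alpha rs}\zeta^{-2+\sigma}/Z(t)\asymp|\zeta'|\zeta^{-2+\sigma}$. On $[0,t]$ we have $|(\log\varphi)'|\le C/n_*$, so for large $n_*$
\begin{equation}\label{eq:layer}
\int_0^t\varphi(s)\big(e^{-cs}+e^{-c(t-s)}\big)\dd s\le C\big(\varphi(0)+\varphi(t)\big)\le\frac C{n_*}\int_0^t\varphi .
\end{equation}
The integral in Eq.~\eqref{eq:int} is thus asymptotic to $1-1/\zeta(0)=(Z(0)-Z(t))/Z(0)$. By Lemma~\ref{lem:main}(ii),
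\[
Z(0)-Z(t)\sim\rho(t),\qquad Z(0)\sim\rho(T),\qquad 1/y(t)\sim e^{-rt}\big(\rho(T)-\rho(t)\big)^{1/\alpha},
\]
and $y(t)\to0$. This proves Eq.~\eqref{eq:shape} for $V-1$. Finally, Eq.~\eqref{eq:layer} and $\varphi(t)=y(t)^\alpha$ give $V-1\ge cn_*y(t)^{\alpha-1}\ge cn_*$, so that $V\sim V-1$.
\end{proof}

\subsection{Averaged avalanche shape}
\begin{proof}[Proof of Theorem~\ref{thm:ave}]
\textit{Almost periodicity.} Consider $r=0$. Lemma~\ref{lem:B}, applied to $L$ and a translate of $L$ on arbitrarily long intervals, gives
\[
\bD(\ell(t+v),\ell(t))\le C\sup_s|L(s+v)-L(s)|,
\]
and likewise for $h$. So the directions of $\ell$ and $h$ are almost periodic, and so is $(\log m)'=(\ell/m)L\one$. A bounded primitive of an almost periodic scalar function is almost periodic, by the Bohl--Bohr theorem \cite{AP}. Hence $m$, $\ell$ and $h$ are almost periodic. By (A3), $\kappa$ is a uniform limit of almost periodic functions, and so is almost periodic too.

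For fixed $b$, the entries of $q$ stay away from $1$ on $[T-b,T]$. By Gronwall's inequality, $g_b(T)$ in Eq.~\eqref{eq:g} is then a Lipschitz function of $r$, of $\ell(T-b)$, and of the rates on $[T-b,T]$ in the supremum norm. Thus $g_b$ is almost periodic at $r=0$, and converges uniformly to this function as $r\to0$. Both properties pass to the uniform limit $g$.

\textit{A uniform bound.} Under (A4), Lemma~\ref{lem:main}(iii) gives $G_x(s)\asymp G_x(t)$. Eq.~\eqref{eq:int} holds for all $0\le t<T$, and $Z(0)-Z(t)\le Ce^{\alpha rt}n_r(T)$. Therefore
\[
V-1\le Ce^{-rt}Z(t)^{1/\alpha}\,\frac{Z(0)-Z(t)}{Z(0)}\le CZ(0)^{1/\alpha-1}n_r(T).
\]
Together with $P\asymp e^{\alpha rT}Z(0)^{-\mu}$ and $Z(0)\asymp e^{\alpha rT}n_r(T)$, this yields
\begin{equation}\label{eq:dom}
Q(t,T)\le Ce^{-\alpha rT}/n_r(T),\qquad0\le t\le T .
\end{equation}
Put $\LL=\log(1/r)$ and $J_r=[\LL,1/(r\LL)]$. By Eq.~\eqref{eq:dom}, $W_r\le C\LL$ for small $r$, and durations outside $J_r$ contribute $\OC(\log\LL)$. Both bounds are uniform in $\tau$.

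\textit{The main range.} From here on, $m,g,h,\kappa$ belong to the critical process. For $T\in J_r$ we have $rT\to0$, and $\rho(t)=\alpha\ave\kappa t+o(T)$ uniformly in $0\le t\le T$. Proposition~\ref{prop:dur} and Theorem~\ref{thm:shape} give
\begin{equation}\label{eq:mid}
Q(\tau T,T)=\frac{\mu h_i(0)}{\ave\kappa}\,\tau(1-\tau)^{1/\alpha}\,\frac{g(T)m(\tau T)+o(1)}T,
\end{equation}
uniformly for $T\in J_r$ and for $\tau$ in compact subsets of $(0,1)$. We claim that, for $\tau_r$ as in (iii),
\begin{equation}\label{eq:logave}
\frac1\LL\int_{J_r}g(T)m(\tau_rT)\frac{\dd T}T\to(1-\beta)\ave g\ave m+\beta\ave{g(\cdot)m(\tau\,\cdot)} .
\end{equation}
Both sides are bilinear in $(g,m)$ and bounded by the product of the supremum norms. It therefore suffices to take $g(T)=e^{\mathrm i\Omega_1T}$ and $m(t)=e^{\mathrm i\Omega_2t}$. Put $\Omega=\Omega_1+\Omega_2\tau_r$. There are three cases.
\begin{itemize}
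\item If $\Omega_1=\Omega_2=0$, the left side tends to $1$ and the right side equals $1$.
\item If $\Omega_1+\Omega_2\tau\ne0$, integration by parts shows that the integral is bounded, and the right side is $0$.
\item Otherwise $\Omega_2\neq0$ and $\Omega=\Omega_2(\tau_r-\tau)$. Splitting the integral at $T=1/|\Omega|$ shows that it equals $\log\min(1/r,1/|\Omega|)+\OC(\log\LL)=\beta\LL+o(\LL)$. The right side is $\beta$.
\end{itemize}
This proves Eq.~\eqref{eq:logave}. An almost periodic function can be approximated uniformly by trigonometric polynomials containing only its own Fourier frequencies \cite{AP}. Hence $R=1$ outside the countable set described in (ii).

Eqs.~\eqref{eq:dom}--\eqref{eq:logave} give the limit of $W_r(\tau_r)/\LL$. Taking $\tau_r=\tau$ and using bounded convergence, we also get
\[
\frac1\LL\int_0^1W_r\to\frac{\mu h_i(0)}{\ave\kappa}\,\frac{\ave g\ave m}{\mu(\mu+1)} .
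\]
Division proves (iii), and (i) is its special case $\tau_r=\tau$. The functions $\overline V_r$ are uniformly bounded for small $r$, which gives the convergence in $L^p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In Proposition~\ref{prop:bin} we now have $M=me^{-rt}$ and $H(T)\asymp e^{rT}n_r(T)$. The formulas there give Eqs.~\eqref{eq:dom} and \eqref{eq:mid} directly, with $g=\epsilon/m$. The rest of the preceding proof therefore applies, including at $A=1/2$, where (A1) fails.

At $r=0$ we have $g=1/(2m)+(1/m)'$. The second term is odd and $m$ is even, so that term contributes to none of the averages in Eq.~\eqref{eq:R}. Thus
\[
R(\tau)=\big\langle e^{a\cos\nu T}e^{-a\cos\nu\tau T}\big\rangle/I_0(a)^2,
\]
with the average taken over $T$. Insert $e^{\pm a\cos\phi}=\sum_{k\in\mathbb Z}(\pm1)^kI_k(a)e^{\mathrm ik\phi}$. Only pairs of indices with $k_1+k_2\tau=0$ survive. For irrational $\tau$ this leaves $(0,0)$. For $\tau=j/n$ it leaves $(-lj,ln)$ with $l\in\mathbb Z$, which gives Eq.~\eqref{eq:bessel}.

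For even $n$ all terms of that series are positive. For odd $n$ they alternate, starting with a negative one, and their moduli decrease strictly because $I_k(a)>I_{k+1}(a)>0$ for $a>0$ and $k\ge0$ \cite{Soni}.
\end{proof}

\subsection{Avalanche shape under noise}
\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Constants may now depend on the chain and on $f$. Let $S_t=\int_0^t\xi$. A subscript $\xi$ denotes conditioning on the noise, so that $Q=\E[Q_\xi]$.

\textit{The noise.} We use the standard exponential change of measure for Markov additive processes \cite{Asmussen}. If $v_\theta$ is the Perron eigenvector belonging to $\Lambda(\theta)$, then
\[
e^{\theta S_t-t\Lambda(\theta)}\,v_\theta(X(t))/v_\theta(X(0))
\]
is a martingale of mean one. Hence $\E[e^{\theta S_t}]\asymp e^{t\Lambda(\theta)}$ from any initial state. Under the law tilted by this martingale, $X$ is an irreducible chain, and its Poisson equation writes $S_t-t\Lambda'(\theta)$ as a bounded term plus a martingale of variance $\OC(t)$. These bounds are uniform in $|\theta|\le1$. The asymptotic variance is $\Lambda''(\theta)$. It is positive, because the solution of the Poisson equation is non-constant when $f$ is. Also $\Lambda(0)=\Lambda'(0)=0$, so $\Lambda\ge0$.

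It follows that $\Psi(0)=\Psi(1)=0$, and that for every $\tau\in[0,1]$ the minimiser in Eq.~\eqref{eq:Psi} satisfies
\begin{equation}\label{eq:tent}
\tau\Lambda'(1-\theta)+(1-\tau)\Lambda'(-\theta)=0 .
\end{equation}
As a minimum of affine functions with bounded slopes, $\Psi$ is concave and Lipschitz. If it were affine on an interval, one $\theta$ would solve Eq.~\eqref{eq:tent} for two values of $\tau$. This would force $\Lambda'(1-\theta)=\Lambda'(-\theta)$, which is impossible. So $\Psi$ is strictly concave.

\textit{Survival at fixed noise.} The noise replaces $L$ by $L+\xi I$, preserves (A1), and does not change $B$. Let $u(s;T)$ be the vector of survival probabilities from $s$ to $T$ given $\xi$, and let $y=\ell\cdot u$ with the noiseless $\ell$. As in the first two steps of the proof of Lemma~\ref{lem:main}, the entries of $u$ are $\asymp y$, and $y'=-\xi y+\gamma y^{1+\alpha}$ with $0\le\gamma\le C$. Integrating $\big((e^Sy)^{-\alpha}\big)'=-\alpha\gamma e^{-\alpha S}$ gives
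\begin{equation}\label{eq:quenched}
c\,(1+T-s)^{-1/\alpha}\exp\Big(\min_{[s,T]}S-S_s\Big)\le u_j(s;T)\le Ce^{S_T-S_s}.
\end{equation}

\textit{Upper bound.} A lone particle dies within unit time with probability at least $c$. With $u_*=\min_ju_j(t;T+1)$ and any $\theta\in[0,1]$, we therefore have
\[
Q_\xi(t,T)\le C\,\E_\xi[N(t);N(T+1)=0]\le C\,\E_\xi\big[N(t)(1-u_*)^{N(t)}\big]\le C\min\big(e^{S_t},1/u_*\big)\le Ce^{(1-\theta)S_t}u_*^{-\theta}.
\]
By Eq.~\eqref{eq:quenched} and the boundedness of $\xi$, for $T\ge1$,
\[
u_*^{-\theta}\le CT^{1/\alpha}\sum_{n=0}^{\lfloor T-t\rfloor}e^{-\theta(S_{t+n}-S_t)}.
\]
We take expectations, use the Markov property at time $t$ and $\Lambda\ge0$, and minimise over $\theta$. This gives
\begin{equation}\label{eq:upper}
Q(t,T)\le CT^{\mu}e^{T\Psi(t/T)} .
\end{equation}

\textit{Lower bound.} Fix a small $\eta>0$, put $T_1=T(1-4\eta/|\min f|)$, and let $T$ be large. The constants below do not depend on $\eta$. Suppose first that $t\le T_1$. Define the noise events
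\[
\mathcal E_1=\Big\{\min_{[0,T_1]}S\ge-\eta T,\ S_{T_1}\le\eta T\Big\},\qquad
\mathcal E_2=\big\{\xi=\min f\text{ on }[T_1+1,T]\big\}.
\]
On their intersection $S_T\le-3\eta T+C$. Put $n_0=e^{S_t-4\eta T}$. For such noise, Eq.~\eqref{eq:quenched} gives
\begin{align*}
\mathbb P_\xi\big(N(T_1)>0\big)&\ge cT^{-1/\alpha}e^{-\eta T},\\
\mathbb P_\xi\big(N(T)>0\big)&\le Ce^{-3\eta T},\\
\mathbb P_\xi\big(N(t)<n_0,\ N(T_1)>0\big)&\le Cn_0e^{S_{T_1}-S_t}\le Ce^{-3\eta T}.
\end{align*}
So, with conditional probability at least $e^{-2\eta T}$, we have $N(t)\ge n_0$ and the avalanche ends in $(T_1,T]$. Since $N$ decreases only in unit steps, it then takes the value $1$ in $[T_1,T]$. Apply the strong Markov property at the first such time. The remaining particle has no reaction up to $T$ with probability at least $e^{-C\eta T}$. By Eq.~\eqref{eq:Q}, $Q_\xi(t,T)\ge e^{S_t-C\eta T}$ on $\mathcal E_1\cap\mathcal E_2$. Given the chain up to $T_1$, the event $\mathcal E_2$ has probability at least $e^{-C\eta T}$. Therefore
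\[
Q(t,T)\ge e^{-C\eta T}\,\E[e^{S_t};\mathcal E_1].
\]

Let $\theta$ be the minimiser in Eq.~\eqref{eq:Psi} for $\tau=t/T_1$. Tilt the chain by $1-\theta$ on $[0,t]$ and by $-\theta$ on $[t,T_1]$. The density of the tilted law is
\[
\asymp\exp\big(S_t-\theta S_{T_1}-T_1\Psi(t/T_1)\big).
\]
Under it, $S$ has drift $\Lambda'(1-\theta)\ge0$ up to time $t$ and drift $\Lambda'(-\theta)\le0$ afterwards. By Eq.~\eqref{eq:tent}, the integrated drift is non-negative and returns to $0$ at $T_1$. Doob's inequality then shows that $\mathcal E_1$ has tilted probability at least $1-C/(\eta^2T)$. Hence $\E[e^{S_t};\mathcal E_1]\ge c\,e^{T_1\Psi(t/T_1)-\eta T}$. Since $\Psi$ is Lipschitz,
\begin{equation}\label{eq:lower}
Q(t,T)\ge e^{T\Psi(t/T)-C\eta T},
\end{equation}
uniformly in $t\le T_1$. For $t>T_1$ the same bound follows from $Q(t,T)\ge Q(0,T)$ and $\Psi(t/T)\le C\eta$.

As $\eta$ is arbitrary, Eqs.~\eqref{eq:upper} and \eqref{eq:lower} give $T^{-1}\log Q(\tau T,T)\to\Psi(\tau)$ uniformly. At $\tau=0$ this says that $P(T)=e^{o(T)}$, and Eq.~\eqref{eq:Psi} follows. Outside any neighbourhood of its maximiser, $\Psi$ stays a fixed amount below its maximum. The normalised shape therefore has exponentially small mass there.
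\end{proof}

\begin{thebibliography}{99}
\bibitem{BP} J.~M. Beggs and D. Plenz, J. Neurosci. \textbf{23}, 11167 (2003).
\bibitem{GPWP} R. Garcia-Millan, J. Pausch, B. Walter, and G. Pruessner, Phys. Rev. E \textbf{98}, 062107 (2018).
\bibitem{GD} J.~P. Gleeson and R. Durrett, Nat. Commun. \textbf{8}, 1227 (2017).
\bibitem{MYP} S.~R. Miller, S. Yu, and D. Plenz, Sci. Rep. \textbf{9} (2019), doi:10.1038/s41598-019-52326-y.
\bibitem{PGP} J. Pausch, R. Garcia-Millan, and G. Pruessner, \textit{Time-dependent branching processes: a model of oscillating neuronal avalanches}, Sci. Rep. \textbf{10} (2020), arXiv:2003.03302.
\bibitem{Kendall} D.~G. Kendall, Ann. Math. Stat. \textbf{19}, 1 (1948).
\bibitem{Kersting} G. Kersting, J. Appl. Probab. \textbf{57}, 196 (2020), arXiv:1703.01960.
\bibitem{DHKP} D. Dolgopyat, P. Hebbar, L. Koralov, and M. Perlman, J. Appl. Probab. \textbf{55}, 701 (2018).
\bibitem{CHPP} N. Cardona-Tob\'on, S.~C. Harris, S. Palau, and J.~C. Pardo, \textit{Yaglom's limit for critical Galton--Watson processes in power-law tail varying environments}, arXiv:2612.36033 (2026).
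\bibitem{Noise} J. Pausch, R. Garcia-Millan, and G. Pruessner, \textit{Noise can lead to exponential epidemic spreading despite $R_0$ below one}, arXiv:2109.00437 (2021).
\bibitem{BDKV} C. B\"oinghoff, E.~E. Dyakonova, G. Kersting, and V.~A. Vatutin, \textit{Branching processes in random environment which extinct at a given moment}, arXiv:1001.2413 (2010).
\bibitem{Birkhoff} G. Birkhoff, Trans. Amer. Math. Soc. \textbf{85}, 219 (1957).
\bibitem{Slack} R.~S. Slack, Z. Wahrscheinlichkeitstheorie verw. Geb. \textbf{9}, 139 (1968).
\bibitem{AP} C. Corduneanu, \textit{Almost Periodic Functions}, 2nd ed. (Chelsea, New York, 1989).
\bibitem{Geiger} J. Geiger, J. Appl. Probab. \textbf{36}, 301 (1999).
\bibitem{Soni} R.~P. Soni, J. Math. and Phys. \textbf{44}, 406 (1965).
\bibitem{Asmussen} S. Asmussen, \textit{Applied Probability and Queues}, 2nd ed. (Springer, New York, 2003), Chaps. XI and XIII.
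\end{thebibliography}
\end{document}
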